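\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Achieving the Stinson bound one edge at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stinson showed that a graph of maximal degree $\delta$ has information ratio at most $(\delta+1)/2$ for perfect secret sharing. Gyarmati and Ligeti proved that this value is attained in the worst case by the $(\delta-1)$-dimensional cube with a leaf at each vertex, and in the average case by three such cubes joined by matchings instead of leaves. We give a short proof of both results. It replaces their induction on the dimension by a single sum of conditional entropies, which drops by at least one at each edge. The proof works for every regular bipartite graph whose edges can be ordered so that no increasing walk of length at least two has adjacent ends. As a by-product, for every $\delta\ge2$ the Stinson bound is attained on $4(\delta-1)^3$ vertices in the worst case and on $6(\delta-1)^3$ vertices in the average case.
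\end{abstract}

\section{Introduction}

In a perfect secret sharing scheme, a notion going back to Shamir \cite{shamir} and Blakley \cite{blakley}, each participant holds a share of a secret. Certain coalitions can compute the secret from their shares, and all others learn nothing about it. When the scheme is based on a graph, the participants are the vertices, and a coalition succeeds exactly when it contains an edge. The cost of a scheme is the size of the shares relative to the size of the secret. Minimizing the largest share gives the worst case information ratio of the graph, and minimizing the mean share gives the average one.

Stinson \cite{stinson} bounded both ratios by $(\delta+1)/2$, where $\delta$ is the maximal degree. Building on work of van Dijk \cite{dijk}, Blundo et al.\ \cite{blundo} found regular graphs on about $6^\delta$ vertices for which the bound is exact, and Csirmaz and Ligeti \cite{girth} extended this family. Csirmaz \cite{cube} proved that the $d$-dimensional cube has ratio $d/2$ for $d\ge2$. Gyarmati and Ligeti \cite{gl} then showed that graphs built from cubes attain the Stinson bound, on $2^\delta$ vertices in the worst case and on $3\cdot2^{\delta-1}$ vertices in the average case.

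Their proof, the simplest one we know, follows \cite{cube}. It introduces an auxiliary signed sum of entropies and bounds it from above by induction on the dimension. After a base case, the cube is cut in half, and inequalities for the two kinds of crossing edges are added so that the unwanted terms cancel. A second lemma bounds the auxiliary sum from below, using a perfect matching.

We prove the two theorems of \cite{gl} without decomposing the cube. Every vertex keeps a list, and we pass through the edges once, merging the lists at the ends of each edge. The total entropy of the shares, each conditioned on its own list, falls by at least one per edge and never gets below one per vertex. This gives the lower bound $|V|+|E|$, which is exactly what is needed. The only property of the cube involved, apart from being regular and bipartite, is that a walk through distinct directions is a shortest path.

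The estimate for a single edge is not new: it is a conditional form of the one Csirmaz applies to an edge between two subcubes \cite[proof of Lemma 3.2]{cube}, which is also used in \cite{gl}. The observation here is that it needs no recursive structure around it. Merging lists is the familiar gossip process, and Mehrabian, Mitsche and Pra{\l}at \cite{mmp} make a similar pass through the edges to count increasing walks. The graphs in Theorems \ref{thm:worst} and \ref{thm:average}, and the reduction of the average case to graphs with leaves, are those of \cite{gl}, with the cube allowed to vary.

Since the cube plays so small a role, it can be replaced. In Section \ref{sec:small}, which is not needed for the theorems of \cite{gl}, we obtain graphs on $O(\delta^3)$ vertices that attain the Stinson bound. Hence for infinitely many $n$ some $n$-vertex graph has information ratio $\Omega(n^{1/3})$. The best earlier lower bound for unrestricted schemes that we are aware of is logarithmic in $n$; see \cite{bf,cube}.

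\section{Preliminaries}

All graphs are finite, simple and have at least one vertex. We write $ST$ for $S\cup T$, and $v$ for $\{v\}$.

\begin{definition}
A \emph{perfect secret sharing scheme} on a graph $G=(V,E)$ consists of jointly distributed finite random variables, the shares $\xi_v$ for $v\in V$ and the secret $\xi_s$, where $H(\xi_s)>0$ and
\begin{itemize}
\item[(i)] $\xi_u$ and $\xi_v$ determine $\xi_s$ whenever $uv\in E$;
\item[(ii)] $\xi_S=(\xi_v:v\in S)$ is independent of $\xi_s$ whenever $S$ is an independent set.
\end{itemize}
Put $f(S)=H(\xi_S)/H(\xi_s)$. The \emph{worst case} and the \emph{average information ratio} of $G$ are
\[
\sigma(G)=\inf\max_{v\in V}f(v),\qquad
\overline{\sigma}(G)=\inf\frac1{|V|}\sum_{v\in V}f(v),
\]
with the infima ranging over all such schemes.
\end{definition}

\begin{theorem}[Stinson bound \cite{stinson}]\label{thm:stinson}
If $G$ has maximal degree $\delta$, then $\overline{\sigma}(G)\le\sigma(G)\le(\delta+1)/2$.
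\end{theorem}

We recall the scheme. Assign distinct elements $t_v$ of a finite field to the vertices. The secret is a uniformly random polynomial $p$ of degree at most one, and the $r_v$ are further independent uniform field elements. Vertex $v$ gets $r_v$, and also $r_w+p(t_w)$ for each neighbor $w$. An edge learns two values of $p$, while for each $w$ an independent set sees at most one of $r_w$ and $r_w+p(t_w)$.

For lower bounds we use the Shannon inequalities in conditional form. Write $f(v\mid S)=f(Sv)-f(S)$, and let $S\subseteq T$ and $v\notin T$. Then:
\begin{itemize}
\item[(a)] $f(v\mid S)\ge f(v\mid T)$ (submodularity);
\item[(b)] if $S$ is independent and $Sv$ is not, then $f(v\mid S)\ge1$ (strong monotonicity);
\item[(c)] if $S$ is independent and neither $Sv$ nor $T$ is, then $f(v\mid S)\ge1+f(v\mid T)$ (strong submodularity).
\end{itemize}
Indeed, (a) says that conditioning does not increase entropy. In (b) and (c) we have $H(\xi_v\mid\xi_S)=H(\xi_s)+H(\xi_v\mid\xi_S,\xi_s)$. The last term is nonnegative, and it is at least $H(\xi_v\mid\xi_T)$ if $\xi_T$ determines $\xi_s$.

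A \emph{Shannon function} for $G$ is any real function on the subsets of $V$ with $f(\emptyset)=0$ that satisfies (a)--(c). Its restriction to an induced subgraph is a Shannon function for that subgraph.

\section{Results}

We first prove one inequality and deduce the two theorems of \cite{gl} from it. We then apply it to smaller graphs.

\subsection{The worst case}

Let $G^*$ be the graph obtained from $G$ by attaching a new leaf $v^*$ to each vertex $v$. Let $C_d$ be the $d$-dimensional cube, whose vertices are the words in $\{0,1\}^d$, two words being adjacent if they differ in one coordinate. It is $d$-regular and bipartite.

\begin{definition}
Given a linear order of the edges of $G$, a walk is \emph{increasing} if each of its edges comes later than the one before. The order is \emph{chordless} if no increasing walk of length at least two has adjacent ends.
\end{definition}

This is a relaxation of the good edge-labellings of \cite{bcp,acgh}, in which every ordered pair of vertices, adjacent or not, is joined by at most one nondecreasing path. Cubes are a standard example there \cite{acgh}.

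\begin{lemma}\label{lem:cube}
The cube $C_d$ has a chordless order.
\end{lemma}

\begin{proof}
Order the edges by the coordinate they change, breaking ties arbitrarily. Edges changing the same coordinate are disjoint, so an increasing walk of length $m$ changes $m$ different coordinates.
\end{proof}

\begin{lemma}\label{lem:main}
Let $G=(V,E)$ be a bipartite graph with a chordless order, and let $f$ be a Shannon function for $G^*$. Then
\[
\sum_{v\in V}f(v)\ge|V|+|E|.
\]
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the color classes of $G$. The set $X=A\cup\{b^*:b\in B\}$ is independent in $G^*$. Each $v\in V$ keeps a list $L_v\subseteq X$, starting with $L_a=\{a\}$ for $a\in A$ and $L_b=\{b^*\}$ for $b\in B$. Take the edges of $G$ in order, and at the edge $ab$ replace both $L_a$ and $L_b$ by their union. Thus entries travel only along increasing walks. We follow the quantity
\[
\Phi=\sum_{v\in V}f(v\mid L_v-v).
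\]

At the start, $\Phi\le\sum_{v\in V}f(v)$ by (a). At the end, $\Phi\ge|V|$: the set $S=(L_v-v)v^*$ is independent and $Sv$ is not, so $f(v\mid L_v-v)\ge f(v\mid S)\ge1$ by (a) and (b). It remains to show that each edge lowers $\Phi$ by at least one.

Consider the lists just before the edge $ab$ is taken, where $a\in A$ and $b\in B$, and put $Z=L_a-a$ and $W=Z\cup L_b$. Since the order is chordless, the earlier edges contain no increasing walk between $a$ and $b$, so $a\notin L_b$ and $b^*\notin L_a$. Nor do they contain an increasing walk to $a$ from another neighbor of $b$, because we could extend it by $ab$. Hence $a\notin W$ and $Zb$ is independent. The sets $Zba$ and $Wb$ are not independent, as they contain the edges $ab$ and $bb^*$ respectively. Therefore
\begin{align*}
f(a\mid Z)+f(b\mid L_b)
&\ge f(a\mid Zb)+f(b\mid W)&&\text{by (a)}\\
&\ge 1+f(a\mid Wb)+f(b\mid W)&&\text{by (c)}\\
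&= 1+f(a\mid W)+f(b\mid Wa),
\end{align*}
the last two lines both being $1+f(Wab)-f(W)$. After the step both lists equal $Wa$. So we have compared the old terms of $a$ and $b$ in $\Phi$ with their new terms, and no other term changes.
\end{proof}

\begin{theorem}\label{thm:worst}
Let $\delta\ge1$, and let $G$ be a $(\delta-1)$-regular bipartite graph with a chordless order. Then $\sigma(G^*)=(\delta+1)/2$. In particular,
\[
\sigma(C_{\delta-1}^*)=\frac{\delta+1}2.
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:main}, in any scheme on $G^*$ the mean of $f(v)$ over the vertices of $G$ is at least $1+(\delta-1)/2=(\delta+1)/2$. The maximal degree of $G^*$ is $\delta$, so Theorem \ref{thm:stinson} gives the matching upper bound. The cube qualifies by Lemma \ref{lem:cube}.
\end{proof}

\subsection{The average case}

Let $G$ be a regular bipartite graph of positive degree, so that its color classes have equal size. Take three disjoint copies $G_i$ of $G$, with color classes $A_i$ and $B_i$, where $i\in\mathbb Z_3$. For each $i$ add an arbitrary perfect matching between $A_i$ and $B_{i+1}$. Let $\Delta(G)$ be the family of all graphs obtained in this way. Then $\Delta(C_d)$ is the family called $\Delta_d$ in \cite{gl}.

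\begin{theorem}\label{thm:average}
Let $\delta\ge2$, and let $G$ be a $(\delta-1)$-regular bipartite graph with a chordless order, for instance $C_{\delta-1}$. Then every $D\in\Delta(G)$ satisfies
\[
\overline{\sigma}(D)=\frac{\delta+1}2.
\]
\end{theorem}

\begin{proof}
The graph $D$ is $\delta$-regular, so Theorem \ref{thm:stinson} gives the upper bound. The set $B_{i+1}\cup A_{i-1}$ is independent, and its edges to $G_i$ form a perfect matching. Together with $G_i$ it therefore induces a copy of $G^*$. By Lemma \ref{lem:main}, in any scheme on $D$ the mean of $f(v)$ over $G_i$ is at least $(\delta+1)/2$. The three copies $G_i$ partition the vertices of $D$.
\end{proof}

\subsection{Graphs of polynomial size}\label{sec:small}

For $d\ge1$ define a bipartite graph $P_d$ whose color classes $A$ and $B$ are two copies of the group $\mathbb Z_d\times\mathbb Z_{d^2}$. For $i=0,\dots,d-1$, join each $a\in A$ to $a+(i,i^2)\in B$ by an edge with label $i$. Each label gives a perfect matching, and $P_d$ is $d$-regular on $2d^3$ vertices.

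The computation in the next proof is a strict form, for the function $x^2$, of Szeg\H{o}'s inequality on alternating sums \cite{szego}. Forbidden ordered cycles in incidence structures were studied by Pach and Tardos \cite{pt}.

\begin{lemma}\label{lem:parabola}
The graph $P_d$ has a chordless order.
\end{lemma}

\begin{proof}
Order the edges by label, breaking ties arbitrarily. Suppose that an increasing walk of length $m\ge2$ has adjacent ends $a\in A$ and $b\in B$. Then $m$ is odd, and the labels along the walk satisfy $i_1<i_2<\dots<i_m$. Whichever end the walk starts from,
\[
b-a=\sum_{t=1}^m(-1)^{t+1}(i_t,i_t^2)=\Bigl(|J|,\ \sum_{k\in J}(2k+1)\Bigr),
\]
where $J$ is the set of integers in $[0,i_1)\cup[i_2,i_3)\cup\dots\cup[i_{m-1},i_m)$. On the other hand, $b-a=(j,j^2)$ for some $0\le j<d$. Both pairs lie in $[0,d)\times[0,d^2)$, so they are equal as pairs of integers. The first $j$ positive odd numbers add up to $j^2$, and any other $j$ distinct ones have a larger sum. Hence $J=\{0,\dots,j-1\}$. This is impossible, since $J$ contains $i_2$ but not the smaller number $i_1$.
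\end{proof}

\begin{theorem}\label{thm:small}
Let $\delta\ge2$. The graph $P_{\delta-1}^*$ has $4(\delta-1)^3$ vertices, maximal degree $\delta$ and worst case information ratio $(\delta+1)/2$. Every graph in $\Delta(P_{\delta-1})$ has $6(\delta-1)^3$ vertices, is $\delta$-regular and has average information ratio $(\delta+1)/2$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:parabola}, Theorems \ref{thm:worst} and \ref{thm:average} apply to $G=P_{\delta-1}$.
\end{proof}

\section{Conclusion}

Both theorems of Gyarmati and Ligeti follow from one count, in which each vertex and each edge of a bipartite graph with a chordless order contributes one unit of entropy once leaves are attached. The same count applies to the graphs of Theorem \ref{thm:small}, which are smaller than those built from cubes for $\delta\ge13$. For each $n=6d^3$ they include an $n$-vertex graph whose worst case and average information ratios both exceed $\frac12(n/6)^{1/3}$. We do not know whether the Stinson bound can be attained on $o(\delta^3)$ vertices.

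\begin{thebibliography}{99}

\bibitem{acgh}
J.~Ara\'ujo, N.~Cohen, F.~Giroire, F.~Havet, Good edge-labelling of graphs, \emph{Discrete Appl. Math.} \textbf{160} (2012), 2502--2513.

\bibitem{bf}
A.~Beimel, O.~Farr\`as, The share size of secret-sharing schemes for almost all access structures and graphs, in: \emph{Theory of Cryptography (TCC 2020)}, Springer, 2020.

\bibitem{bcp}
J.-C.~Bermond, M.~Cosnard, S.~P\'erennes, Directed acyclic graphs with unique path property, Technical Report RR-6932, INRIA, 2009.

\bibitem{blakley}
G.~R.~Blakley, Safeguarding cryptographic keys, in: \emph{Proc. National Computer Conference} \textbf{48} (1979), 313--317.

\bibitem{blundo}
C.~Blundo, A.~De Santis, R.~De Simone, U.~Vaccaro, Tight bounds on the information rate of secret sharing schemes, \emph{Des. Codes Cryptogr.} \textbf{11} (1997), 107--122.

\bibitem{cube}
L.~Csirmaz, Secret sharing on the $d$-dimensional cube, \emph{Des. Codes Cryptogr.} \textbf{74} (2015), 719--729; arXiv:1310.4640.

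\bibitem{girth}
L.~Csirmaz, P.~Ligeti, Secret sharing on large girth graphs, arXiv:1705.10520 (2017).

\bibitem{dijk}
M.~van Dijk, On the information rate of perfect secret sharing schemes, \emph{Des. Codes Cryptogr.} \textbf{6} (1995), 143--169.

\bibitem{gl}
M.~Gyarmati, P.~Ligeti, Smallest graphs achieving the Stinson bound, arXiv:1906.11598 (2019).

\bibitem{mmp}
A.~Mehrabian, D.~Mitsche, P.~Pra{\l}at, On the maximum density of graphs with good edge-labellings, arXiv:1211.2641 (2012).

\bibitem{pt}
J.~Pach, G.~Tardos, Forbidden paths and cycles in ordered graphs and matrices, \emph{Israel J. Math.} \textbf{155} (2006), 359--380.

\bibitem{shamir}
A.~Shamir, How to share a secret, \emph{Comm. ACM} \textbf{22} (1979), 612--613.

\bibitem{stinson}
D.~R.~Stinson, Decomposition constructions for secret-sharing schemes, \emph{IEEE Trans. Inform. Theory} \textbf{40} (1994), 118--125.

\bibitem{szego}
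G.~Szeg\H{o}, \"Uber eine Verallgemeinerung des Dirichletschen Integrals, \emph{Math. Z.} \textbf{52} (1950), 676--685.

\end{thebibliography}
\end{document}
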